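\documentclass[10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ct}{\widetilde{C}}
\newcommand{\St}{\widetilde{S}}
\newcommand{\Ac}{\mathscr{A}}
\newcommand{\Mc}{\mathscr{M}}
\newcommand{\Hp}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On sharp convergence bounds for the circulant and skew-circulant splitting iteration with indefinite splitting factors}
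\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the circulant and skew-circulant splitting (CSCS) iteration for Sylvester equations $AX+XB=C$ with Toeplitz matrices $A$ and $B$. Liu, Zhang, Ferreira and Zhang proved that it converges when one splitting factor is positive definite and the other is positive semi-definite. We assume only that the equation itself is positive definite, so that both factors may be indefinite. We obtain an explicit range of convergent shifts, which contains every positive shift under the earlier hypothesis, and we sharpen the earlier bounds for the convergence factor. Toeplitz examples show that the results are best possible in terms of the smallest eigenvalue of the Hermitian part of the equation and a rectangle containing the eigenvalues of the factors. In the Hermitian case we determine the convergence threshold, the worst-case convergence factor and the optimal shift exactly. In the non-Hermitian case we determine the threshold and the worst-case rate up to absolute constants, and we give a shift whose rate is of optimal order.
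\end{abstract}

\section{Introduction}
Given $A\in\mathbb{C}^{n\times n}$, $B\in\mathbb{C}^{m\times m}$ and $C\in\mathbb{C}^{n\times m}$, the continuous Sylvester equation asks for a matrix $X$ with
\begin{equation}\label{syl}
AX+XB=C .
\end{equation}
It arises in control theory and in the discretization of separable differential equations; see the survey \cite{Sim}. Stacking columns turns it into a linear system $\Ac\bx=\mathbf{c}$ with $\Ac=I_m\otimes A+B^T\otimes I_n$. Direct methods such as \cite{BS} have cubic cost, and for large problems one often uses two-step splitting iterations \cite{Bai} modelled on the method of Peaceman and Rachford \cite{PR}.

For Toeplitz linear systems, Ng \cite{Ng} introduced the circulant and skew-circulant splitting (CSCS) iteration, whose two half-steps are solved by fast Fourier transforms. Liu, Zhang, Ferreira and Zhang \cite{LZFZ} extended it to \eqref{syl} with Toeplitz $A$ and $B$. Their method rests on a splitting $\Ac=\Ct+\St$ and a shift $\gamma>0$. Their main theorem \cite[Theorem 4.1]{LZFZ} bounds the spectral radius of the iteration matrix by
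\begin{equation}\label{sigma}
\sigma_\gamma=\max_{\lambda\in\lambda(\Ct)}\left|\frac{\gamma-\lambda}{\gamma+\lambda}\right|\cdot
\max_{\lambda\in\lambda(\St)}\left|\frac{\gamma-\lambda}{\gamma+\lambda}\right| ,
\end{equation}
and concludes that the iteration converges for all $\gamma>0$ if one of $\Ct,\St$ is positive definite and the other is positive semi-definite. However, the factors do not inherit definiteness from $\Ac$. If each has an eigenvalue with nonpositive real part, then $\sigma_\gamma\ge1$ for every shift.

Several related results are known. Two-parameter and shifted variants of CSCS for Hermitian Toeplitz systems are treated in \cite{AT,LQWZ}. Masoudi and Salkuyeh \cite{MS} give a necessary and sufficient condition for convergence of two-step iterations whose factors are both positive semi-definite. Alefeld \cite{Ale} analyzes the Peaceman--Rachford method through regular splittings. In optimization, Brice\~no-Arias and Rold\'an \cite{BR} obtain tight rates from the smoothness and strong convexity moduli of the two terms. The nonconvex theory of Themelis and Patrinos \cite{TP} covers the Peaceman--Rachford method when one term is smooth and strongly convex. Evens, Pas, Latafat and Patrinos \cite{EPLP} find step sizes for its relaxations under semimonotonicity of the two terms or a weak Minty condition. To our knowledge, neither the range of convergent shifts nor the convergence rate of CSCS has been determined when only the sum $\Ac$ is positive definite.

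In this paper we determine both. Suppose that the Hermitian part of $\Ac$ is at least $\mu I$ with $\mu>0$, and that the eigenvalues $a+\ii b$ of the factors satisfy $\theta\le a\le\Theta$ and $|b|\le\eta$. Here $\theta$ may be negative. Our main result, Theorem \ref{main}, contains the theorem of \cite{LZFZ}, improves the bound \eqref{sigma}, and gives convergence with an explicit factor for indefinite $\Ct$ and $\St$.

We then show that the estimates are sharp among Toeplitz equations. For Hermitian equations with $\theta<0$, convergence is guaranteed if and only if $\gamma^2>|\theta|\Theta$, and we find the worst-case factor and the optimal shift in closed form (Theorem \ref{hermsharp}). For general equations, the threshold and the rate are sharp up to absolute constants, uniformly in $\gamma,\mu,\theta,\Theta,\eta$ (Corollary \ref{order} and Theorem \ref{gensharp}). In particular, every positive definite Toeplitz Sylvester equation is solved by the unmodified CSCS iteration with an explicit shift (Theorem \ref{shift}).

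Section 2 collects notation and two facts about the splitting. Section 3 recalls the iteration and derives the relations for its eigenvectors on which the analysis is built. The convergence theorems are proved in section 4. Section 5 contains the extremal examples and the choice of the shift.

\section{Basic definitions and preliminary results}
We write $\lambda(K)$, $\rho(K)$ and $\|K\|$ for the spectrum, the spectral radius and the 2-norm of a square matrix $K$, and $\Hp(K)=\frac12(K+K^*)$ for its Hermitian part. As in \cite{LZFZ}, $K$ is called positive (semi-)definite if $\Hp(K)$ is. The symbol $\succeq$ denotes the Loewner order, and $\ii=\sqrt{-1}$.

A Toeplitz matrix $T=(t_{j-k})$ of order $n$ is circulant if $t_{k-n}=t_k$ for $0<k<n$, and skew-circulant if $t_{k-n}=-t_k$ for $0<k<n$. The CSCS splitting \cite{Ng} of an arbitrary Toeplitz matrix is $T=C_T+S_T$. The circulant $C_T$ and the skew-circulant $S_T$ have diagonal $t_0/2$, and the other entries of their first columns are $(t_k+t_{k-n})/2$ and $(t_k-t_{k-n})/2$, respectively. Only scalar matrices are both circulant and skew-circulant. Hence \emph{a circulant and a skew-circulant with equal traces form the CSCS splitting of their sum}.

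Let $\mathbf f(\xi)=n^{-1/2}(e^{\ii j\xi})_{j=0}^{n-1}$. The circulants are the matrices that are diagonal in the orthonormal basis $\{\mathbf f(\xi):e^{\ii n\xi}=1\}$. The skew-circulants are those that are diagonal in the orthonormal basis $\{\mathbf f(\xi):e^{\ii n\xi}=-1\}$. In both cases the eigenvalue of $C_T$ or $S_T$ belonging to $\mathbf f(\xi)$ is $\frac12\sum_{|k|<n}t_ke^{-\ii k\xi}$. The two bases are related by
\begin{equation}\label{inner}
|\mathbf f(\xi)^*\mathbf f(\xi')|=\frac1{n\,|\sin((\xi-\xi')/2)|}\qquad\text{if } e^{\ii n\xi}=1,\ e^{\ii n\xi'}=-1 .
\end{equation}

The first lemma is a matrix form of the classical logarithmic bound for partial Fourier sums.

\begin{lemma}\label{loglemma}
Every eigenvalue of $C_T$ and of $S_T$ has modulus at most $(2+\frac12\ln n)\|T\|$.
\end{lemma}

\begin{proof}
After a diagonal unitary similarity, it suffices to estimate $\sum_kt_k=\sum_{j,l}T_{j,l}/(n-|j-l|)$. We have
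\[
\frac1{n-|j-l|}=\frac1{n-j+l}+\frac1{n+j-l}-\frac1{n+|j-l|}.
\]
The first two matrices on the right are the Hilbert matrix with its rows or columns reversed. Each has trace norm $\sum_{j=0}^{n-1}(2j+1)^{-1}\le1+\frac12\ln 2n$. The third has entries $\int_0^1x^{n-1}x^{|j-l|}\,dx$, so it is positive semi-definite with trace $1$. Thus $|\sum_kt_k|\le(3+\ln2n)\|T\|$, and the claim follows.
\end{proof}

The second lemma lets us realize small noncommuting examples inside Toeplitz matrices.

\begin{lemma}\label{angles}
Let $0\le p\le1/100$. There is a sequence of pairs $(P,Q)$ of orthogonal projections of equal order and equal rank, with $P$ circulant and $Q$ skew-circulant, along which $\|PQ\|<1-2p$ and $\|PQ\|\to1-2p$.
\end{lemma}

\begin{proof}
Since $1-(1-2p)^2<1/16$, it is enough to show that the attainable values of $1-\|PQ\|^2$ are dense in $[0,1/16]$. Put $w_j=8/(\pi^2(2j+1)^2)$, so that $\sum_{j\ge0}w_j=1$.

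Fix a finite nonempty set $E$ of nonnegative integers and let $n$ be large. Let $Q$ project onto the span of the vectors $\mathbf f(\pm(2j+1)\pi/n)$, $j\in E$. Let $P$ project onto the span of $\mathbf f(0)$ and of $2|E|-1$ vectors of the circulant basis with frequencies nearest to $\pi$. Then $\|PQ\|$ is the norm of the $2|E|\times2|E|$ matrix of inner products between the two families. By \eqref{inner}, as $n\to\infty$, the squared norm of the row belonging to $\mathbf f(0)$ tends to $\sum_{j\in E}w_j$, and the other rows tend to zero. So $1-\|PQ\|^2\to\sum_{j\notin E}w_j$.

Comparison with an integral gives $\sum_{k>j}(2k+1)^{-2}\ge1/(4j+6)$. Hence $\sum_{j\ge2}w_j>1/16$, and $w_j\le\sum_{k>j}w_k$ for $j\ge2$. By Kakeya's greedy selection, every number in $[0,1/16]$ is therefore a sum $\sum_{j\in E'}w_j$ with $E'\subset\{2,3,\dots\}$. It remains to let $E$ exhaust the complement of $E'$.
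\end{proof}

\section{CSCS iteration}
Let $A$ and $B$ be Toeplitz and let $\alpha,\beta>0$. The method of \cite{LZFZ} computes, for $k=0,1,2,\dots$,
\begin{equation}\label{cscs}
\begin{cases}
(\alpha I+C_A)X^{(k+\frac12)}+X^{(k+\frac12)}(\beta I+C_B)=(\alpha I-S_A)X^{(k)}+X^{(k)}(\beta I-S_B)+C,\\
(\alpha I+S_A)X^{(k+1)}+X^{(k+1)}(\beta I+S_B)=(\alpha I-C_A)X^{(k+\frac12)}+X^{(k+\frac12)}(\beta I-C_B)+C.
\end{cases}
\end{equation}
Put $\gamma=\alpha+\beta$ and
\[
\Ct=I_m\otimes C_A+C_B^T\otimes I_n,\qquad \St=I_m\otimes S_A+S_B^T\otimes I_n,\qquad r(\lambda)=\frac{\gamma-\lambda}{\gamma+\lambda}.
\]
The iteration is defined when $-\gamma$ is an eigenvalue of neither $\Ct$ nor $\St$. Its iteration matrix is
\[
\Mc_\gamma=(\gamma I+\St)^{-1}(\gamma I-\Ct)(\gamma I+\Ct)^{-1}(\gamma I-\St),
\]
which is similar to $r(\Ct)r(\St)$. For nonsingular $\Ac$, the iterates converge to the solution of \eqref{syl} from every $X^{(0)}$ if and only if $\rho(\Mc_\gamma)<1$. The matrices $\Ct$ and $\St$ are normal, being Kronecker sums of normal matrices.

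Our standing assumption is
\begin{equation}\label{class}
\Hp(\Ac)\succeq\mu I,\qquad \lambda(\Ct)\cup\lambda(\St)\subset\Omega=\{a+\ii b:\ \theta\le a\le\Theta,\ |b|\le\eta\},
\end{equation}
where
\begin{equation}\label{normal}
\mu>0,\qquad \eta\ge0,\qquad 2\theta\le\mu\le\theta+\Theta .
\end{equation}
Every positive definite $\Ac$ satisfies this assumption with the smallest such rectangle $\Omega$ and with
\[
\mu=\lambda_{\min}(\Hp(\Ac))=\lambda_{\min}(\Hp(A))+\lambda_{\min}(\Hp(B)).
\]
Indeed, $\Hp(\Ct),\Hp(\St)\succeq\theta I$ gives $\mu\ge2\theta$. Testing $\Hp(\Ac)$ on an eigenvector of a factor whose eigenvalue has real part $\theta$ gives $\mu\le\theta+\Theta$.

We write
\[
\delta=\max\{-\theta,0\},\qquad\theta_+=\max\{\theta,0\},\qquad V(x)=(\theta+\Theta)x-\theta\Theta=x^2+(x-\theta)(\Theta-x).
\]
By \eqref{normal}, $V$ is increasing, $|\theta|\le\Theta$ and $\delta<\Theta$. All our statements are invariant under a common positive scaling of $A,B,\gamma,\mu,\theta,\Theta,\eta$, so in proofs we may take $\gamma=1$.

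The next lemma attaches a probability distribution on $\Omega$ to each nonzero eigenvalue of $\Mc_\gamma$. We write $\lambda=a+\ii b$ for the variable in $\Omega$ and $\av{\cdot}$ for the mean value.

\begin{lemma}\label{moments}
Let $\gamma=1$ and let $z=|z|e^{2\ii\varphi}\ne0$ be an eigenvalue of $\Mc_1$. Put $c=\cos\varphi$, $s=\sin\varphi$ and
\[
h=\frac{1-|z|}{2(1+|z|)},\qquad F(\lambda)=(c-sb)^2+s^2a^2,\qquad G(\lambda)=h(1+|\lambda|^2)-a .
\]
There is a probability distribution on $\lambda(\Ct)\cup\lambda(\St)$ such that
\begin{equation}\label{three}
\av{G}=0,\qquad\av{F}=1,\qquad \av{(a-\theta)\Big(1+F+\frac{4h}{1-4h^2}\,G\Big)}\ge\mu-2\theta .
\end{equation}
Moreover, if $\av{a^2}\le v<1$, then $|s|\le2\eta/(1-v)$.
\end{lemma}

\begin{proof}
Let $\zeta=|z|^{1/2}e^{\ii\varphi}$, let $\bx$ be an eigenvector for $z$, and put $\by=\zeta^{-1}(I+\Ct)^{-1}(I-\St)\bx$. Then
\begin{equation}\label{pair}
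(I-\St)\bx=\zeta(I+\Ct)\by,\qquad(I-\Ct)\by=\zeta(I+\St)\bx .
\end{equation}
Normalize so that $\|\bx\|^2+\|\by\|^2=1$. Since the factors are normal, $\av{g}=\bx^*g(\St)\bx+\by^*g(\Ct)\by$ defines a probability distribution on their eigenvalues. Adding the squared norms in \eqref{pair} gives $\av{|1-\lambda|^2}=|z|\av{|1+\lambda|^2}$, which is $\av G=0$.

Equations \eqref{pair} also give
\[
\by=f(\St)\bx,\qquad\bx=f(\Ct)\by,\qquad\text{where } f(\lambda)=\tfrac12\big(\zeta(1+\lambda)+\zeta^{-1}(1-\lambda)\big).
\]
Hence $\av{|f|^2}=1$, and by normality $\av{a|f|^2}=\by^*\Hp(\St)\by+\bx^*\Hp(\Ct)\bx$. Therefore
\begin{equation}\label{test}
\av{a(1+|f|^2)}=\bx^*\Hp(\Ac)\bx+\by^*\Hp(\Ac)\by\ge\mu .
\end{equation}
If $\zeta$ is replaced by $e^{\ii\varphi}$, then $|f|^2$ becomes $|c+\ii s\lambda|^2=F$, and the cross term in the expansion of $|f|^2$ does not change. Thus
\[
|f|^2-F=\tfrac14\big((|z|-1)|1+\lambda|^2+(|z|^{-1}-1)|1-\lambda|^2\big)=\frac{1-|z|^2}{2|z|}\,G=\frac{4h}{1-4h^2}\,G .
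\]
It follows that $\av F=1$. Subtracting $\theta\av{1+|f|^2}=2\theta$ from \eqref{test} gives the last relation in \eqref{three}.

The final claim is trivial if $|s|\le\eta$. Otherwise $1=\av F\le(|c|+|s|\eta)^2+s^2v$ yields
\[
|s|(1-v)\le\eta(2|c|+|s|\eta)\le\eta(2|c|+1-c^2)\le2\eta.\qedhere
\]
\end{proof}

\section{Convergence results}
The main theorem gives two bounds. The first uses the individual eigenvalues $\lambda_j$ of $\Ct$ and $\lambda'_k$ of $\St$:
\begin{equation}\label{sigmahat}
\widehat\sigma_\gamma^{\,2}=\max\left\{\frac{\sum_jp_j|r(\lambda_j)|^2}{\sum_kq_k|r(\lambda'_k)|^{-2}}\ :\ \sum_jp_j\re\lambda_j+\sum_kq_k\re\lambda_k'\ge\mu\right\}.
\end{equation}
Here $(p_j)$ and $(q_k)$ run over probability vectors, with the conventions $1/0=\infty$ and $0\cdot\infty=0$. The maximum exists because the quotient is upper semicontinuous.

The second bound uses only $\mu$ and $\Omega$. Let
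\[
\chi_\gamma(x)=\min\Big\{1,\frac{2\gamma\eta}{\gamma^2-V(x)}\Big\}\ \text{ if }V(x)<\gamma^2,\qquad\chi_\gamma(x)=1\ \text{ otherwise}.
\]
We call a number $\vartheta$ \emph{admissible for $\gamma$} if $\vartheta>0$, $\vartheta\ge\theta$ and
\begin{equation}\label{adm}
2\vartheta+(\vartheta-\theta)\,\frac{\eta^2+\Theta^2\chi_\gamma(\vartheta)^2}{\gamma^2}\le\mu .
\end{equation}
The left-hand side increases with $\vartheta$, so admissible numbers can be located by bisection. Such a number takes over the role of a positive lower bound for the real parts of the eigenvalues of the factors.

\begin{theorem}\label{main}
Let $A$ and $B$ be Toeplitz matrices satisfying \eqref{class}--\eqref{normal}, and let $\gamma=\alpha+\beta>0$.
\begin{enumerate}
\item[\rm(i)] If the iteration \eqref{cscs} is defined, then $\rho(\Mc_\gamma)\le\widehat\sigma_\gamma\le\sigma_\gamma$. The second inequality is strict unless $\sigma_\gamma=0$ or the two maxima in \eqref{sigma} are attained at eigenvalues with $\re(\lambda_j+\lambda_k')\ge\mu$.
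\item[\rm(ii)] If $\vartheta$ is admissible for $\gamma$, then the iteration is defined, it converges to the solution of \eqref{syl}, and
\begin{equation}\label{tau}
\rho(\Mc_\gamma)\le\tau_\gamma(\vartheta):=\max_{x\in\{\vartheta,\Theta\}}
\frac{(\gamma-x)^2+\eta^2+(x-\theta)(\Theta-x)}{(\gamma+x)^2+\eta^2+(x-\theta)(\Theta-x)}<1 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\bw=r(\St)\bv$ be a unit vector. Let $p_j$ and $q_k$ be the squared moduli of its coordinates in orthonormal eigenbases of $\Ct$ and $\St$. They satisfy the constraint in \eqref{sigmahat}, because $\bw^*\Hp(\Ac)\bw\ge\mu$. Furthermore,
\[
\|r(\Ct)\bw\|^2=\sum_jp_j|r(\lambda_j)|^2,\qquad\|\bv\|^2\ge\sum_kq_k|r(\lambda_k')|^{-2}.
\]
Hence $\rho(\Mc_\gamma)\le\|r(\Ct)r(\St)\|\le\widehat\sigma_\gamma$. Clearly $\widehat\sigma_\gamma\le\sigma_\gamma$. If $\widehat\sigma_\gamma=\sigma_\gamma>0$, then the maximizing vectors in \eqref{sigmahat} are supported on eigenvalues that attain the maxima in \eqref{sigma}. By the constraint, one pair of these has $\re(\lambda_j+\lambda_k')\ge\mu$.

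\smallskip
(ii) We first check that the iteration is defined. This is clear if $\theta\ge0$. If $\theta<0$ and $\gamma^2\le\delta\Theta=V(0)$, then $\chi_\gamma(\vartheta)=1$, and \eqref{adm} gives $\mu>\delta\Theta^2/\gamma^2\ge\Theta$, contrary to \eqref{normal}. So $\gamma^2>\delta\Theta>\delta^2$ and $-\gamma\notin\Omega$.

By \eqref{adm} and \eqref{normal},
\begin{equation}\label{half}
2\vartheta\le\theta+\Theta ,
\end{equation}
so $\vartheta\in[\theta,\Theta]$ and $0\le\tau_\gamma(\vartheta)<1$. The main step is to prove that
\begin{equation}\label{annulus}
\Mc_\gamma\text{ has no eigenvalue $z$ with }\tau_\gamma(\vartheta)<|z|\le1 .
\end{equation}
Take $\gamma=1$, suppose that $z$ is such an eigenvalue, and apply Lemma \ref{moments}. Then $0\le h<\frac12$. Define the affine function
\[
\ell(a)=h\big(1+\eta^2+V(a)\big)-a,\qquad\text{with slope }-k,\quad k=1-h(\theta+\Theta).
\]
Since $|z|=(1-2h)/(1+2h)$, the inequality $|z|>\tau_1(\vartheta)$ says that $\ell(\vartheta)<0$ and $\ell(\Theta)<0$. Thus $\ell<0$ on $[\vartheta,\Theta]$. On $\Omega$ we have
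\begin{equation}\label{Gell}
G(\lambda)\le\ell(a)-h(a-\theta)(\Theta-a).
\end{equation}
Put $\bar a=\av a$ and $d=\av{(a-\theta)(\Theta-a)}\ge0$. Taking means in \eqref{Gell} gives $\ell(\bar a)\ge hd\ge0$. Consequently
\begin{equation}\label{gap}
\bar a<\vartheta,\qquad k(\vartheta-\bar a)=\ell(\bar a)-\ell(\vartheta)>hd,\qquad k>0 .
\end{equation}

We now estimate the last mean value in \eqref{three}. Since $\av{a^2}\le V(\bar a)\le V(\vartheta)$, Lemma \ref{moments} gives $|s|\le\chi_1(\vartheta)$. As $(c-sb)^2\le1+b^2$, it follows that
\begin{equation}\label{Fbound}
\av{(a-\theta)(1+F)}\le(\bar a-\theta)(2+\psi),\qquad\psi:=\eta^2+\Theta^2\chi_1(\vartheta)^2 .
\end{equation}
Next, $\ell(\vartheta)<0$ implies $\vartheta-h\vartheta^2\ge h$. With \eqref{half} and $k>0$, this gives
\[
k^2\le(1-2h\vartheta)^2=1-4h(\vartheta-h\vartheta^2)\le1-4h^2 .
\]
By \eqref{Gell} and \eqref{half}, on $\Omega$ we also have $G\le\ell(a)\le k(\vartheta-a)\le\frac k2(\Theta-a)$. Using \eqref{gap}, we obtain
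\begin{equation}\label{Gbound}
\frac{4h}{1-4h^2}\av{(a-\theta)G}\le\frac{2k\,hd}{1-4h^2}<\frac{2k^2(\vartheta-\bar a)}{1-4h^2}\le2(\vartheta-\bar a).
\end{equation}
Inserting \eqref{Fbound} and \eqref{Gbound} into \eqref{three} yields
\[
\mu<2\vartheta+(\bar a-\theta)\psi\le2\vartheta+(\vartheta-\theta)\psi .
\]
This contradicts \eqref{adm} and proves \eqref{annulus}.

It remains to exclude eigenvalues outside the unit disc. Since $V(\vartheta)\ge0$, the left-hand side of \eqref{adm} is nonincreasing in $\gamma$. So $\vartheta$ is admissible for every $\gamma'\ge\gamma$, and by \eqref{annulus} the continuous function $\gamma'\mapsto\rho(\Mc_{\gamma'})$ never equals $1$ on $[\gamma,\infty)$. As $\gamma'\to\infty$,
\[
\Mc_{\gamma'}=I-\frac2{\gamma'}\Ac+O(\gamma'^{-2}),\qquad\text{so}\qquad\|\Mc_{\gamma'}\|\le1-\frac{2\mu}{\gamma'}+O(\gamma'^{-2})<1 .
\]
Therefore $\rho(\Mc_\gamma)<1$, and \eqref{tau} follows from \eqref{annulus}.
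\end{proof}

\begin{corollary}\label{range}
Under \eqref{class}--\eqref{normal}, the CSCS iteration converges whenever
\[
\delta\big(\eta^2+\Theta^2\chi_\gamma(0)^2\big)<\mu\gamma^2 .
\]
In particular, it converges for all $\gamma>0$ if $\theta\ge0$, for all $\gamma^2>\delta(\Theta^2+\eta^2)/\mu$ in general, and for all $\gamma^2>\delta\Theta$ if $\eta=0$.
\end{corollary}

\begin{proof}
If $\theta>0$, then $\vartheta=\theta$ is admissible. If $\theta\le0$, the hypothesis is the strict form of \eqref{adm} at $\vartheta=0$. Since $\chi_\gamma$ is right-continuous, all small $\vartheta>0$ are admissible. The special cases follow from $\delta=0$, from $\chi_\gamma\le1$, and from $\chi_\gamma(0)=0$, respectively.
\end{proof}

\begin{remark}
The hypothesis of \cite[Theorem 4.1]{LZFZ} implies \eqref{class}--\eqref{normal} with $\theta\ge0$, so that theorem is contained in the above. For the qualitative theory of two semi-definite factors, see \cite{MS}.

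To choose the shift, \cite{LZFZ} follows \cite{BGN} and replaces $\sigma_\gamma$ by $\max_\Omega|r|^2$. For $\theta\ge0$ this is the expression in \eqref{tau} with $\vartheta=\theta$. The function $x/(\gamma^2+\eta^2+V(x))$ is monotone on $[\theta,\Theta]$, and it is strictly increasing if $\gamma^2+\eta^2>\theta\Theta$. Hence $\tau_\gamma(\vartheta)\le\max_\Omega|r|^2$ for every admissible $\vartheta$, with strict inequality if $\vartheta>\theta$ and $\gamma^2+\eta^2>\theta\Theta$. For $\theta\ge0$, an admissible $\vartheta>\theta$ exists as soon as $\mu>2\theta$. For a particular equation one should use the smaller of $\widehat\sigma_\gamma$ and $\tau_\gamma(\vartheta)$.
\end{remark}

If $A$ and $B$ are Hermitian, then so are the factors, and we may take $\eta=0$. In this case the bound can be refined.

\begin{theorem}\label{herm}
Assume \eqref{class}--\eqref{normal} with $\eta=0$, and let $\gamma^2>\delta\Theta$. Then
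\begin{equation}\label{hermbound}
\rho(\Mc_\gamma)\le\max\left\{\Big(\frac{2\gamma-\mu}{2\gamma+\mu}\Big)^2,\ \Big(\frac{\Theta-\gamma}{\Theta+\gamma}\Big)^2,\
\frac{(\gamma-\theta)(\Theta-\gamma)}{(\gamma+\theta)(\Theta+\gamma)}\right\}<1 .
\end{equation}
\end{theorem}

\begin{proof}
Take $\gamma=1$. The maximum is less than $1$ because $1+\theta\Theta>0$. Let $z\ne0$ be an eigenvalue of $\Mc_1$. By Corollary \ref{range}, $|z|<1$.

If $z$ is not a positive real number, then $s\ne0$ in Lemma \ref{moments}, and $\av F=1$ forces $\av{a^2}=1$. With $\bar a=\av a$, the relation $\av G=0$ becomes $|z|=(1-\bar a)/(1+\bar a)$. Also $1=\av{a^2}\le V(\bar a)$, that is, $\bar a\ge(1+\theta\Theta)/(\theta+\Theta)$. So $|z|$ is at most the third term in \eqref{hermbound}.

If $0<z<1$, let $\bx$ be a unit eigenvector and put $w=(1+z)/(1-z)$. The equation $(I-\Ct)(I-\St)\bx=z(I+\Ct)(I+\St)\bx$ can be written as $w\Ac\bx=(I+\Ct\St)\bx$. Hence
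\[
w\,\bx^*\Ac\bx=1+\re\big((\Ct\bx)^*\St\bx\big)\le1+\tfrac14\|\Ac\bx\|^2 .
\]
So some eigenvalue $2a$ of the Hermitian matrix $\Ac$ satisfies $2wa\le1+a^2$, which means $z\le r(a)^2$. Since $\mu/2\le a\le\Theta$, this is at most the larger of the first two terms.
\end{proof}

We next extract the order of magnitude of the general bounds. Define
\begin{gather*}
\Psi_\gamma=\frac{\eta^2}{\gamma^2}+\frac{\Theta^2}{\gamma^2}\min\Big\{1,\frac{\eta^2}{\gamma^2}\Big\},\qquad
\Gamma_\gamma=\frac{\delta\Theta}{\gamma^2}+\frac\delta\mu\,\Psi_\gamma,\\
g_\gamma=\min\left\{\frac\gamma\Theta,\ \frac{\gamma\theta_+}{\gamma^2+\eta^2}+\frac{\mu}{\gamma(1+\Psi_\gamma)}\right\}.
\end{gather*}
We shall see that $\Gamma_\gamma$ governs convergence and that $g_\gamma$ is the worst-case rate.

\begin{corollary}\label{order}
Under \eqref{class}--\eqref{normal}, if $\Gamma_\gamma\le1/32$, then $\rho(\Mc_\gamma)\le1-g_\gamma/65$.
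\end{corollary}

\begin{proof}
Take $\gamma=1$ and write $\Psi=\Psi_1$, $\rho=\rho(\Mc_1)$. We have $\delta\Theta\le1/32$ and $\delta\Psi\le\mu/32$. In particular $\delta<1$, so the iteration is defined. Put
\[
g'=\min\Big\{\frac1\Theta,\frac{\theta_+}{1+\eta^2}\Big\},\qquad g''=\min\Big\{\frac1\Theta,\frac\mu{1+\Psi}\Big\}.
\]
Since $g_1\le g'+g''$, it suffices to prove $1-\rho\ge g'$ and $1-\rho\ge g''/64$. Let $h_0(x)=x/(1+\eta^2+V(x))$, which is at most $\frac12$ on $[\theta,\Theta]$. For admissible $\vartheta$, \eqref{tau} gives
\begin{equation}\label{h0}
1-\rho\ge2\min\{h_0(\vartheta),h_0(\Theta)\}.
\end{equation}
If $\theta>0$, take $\vartheta=\theta$. Both $1/h_0(\theta)$ and $1/h_0(\Theta)$ are at most $(1+\eta^2)/\theta+\Theta\le2/g'$, so $1-\rho\ge g'$. If $\theta\le0$, then $g'=0$ and only the second inequality needs proof.

Suppose that $\eta\le1$, and put $\vartheta=g''/32$. If $\vartheta\le\theta$, then $1-\rho\ge g'\ge\vartheta/2$. Otherwise, note that $V(\vartheta)\le2\Theta\vartheta+\delta\Theta<\frac12$, so $\chi_1(\vartheta)\le4\eta$. The left-hand side of \eqref{adm} is then at most $2\vartheta+16(\vartheta+\delta)\Psi\le\mu$, so $\vartheta$ is admissible. Since $\vartheta\le\min\{\Theta,1/\Theta\}$, both $h_0(\vartheta)$ and $h_0(\Theta)$ are at least $\vartheta/3$. By \eqref{h0}, $1-\rho\ge g''/48$.

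Suppose that $\eta>1$, so that $\Psi=\eta^2+\Theta^2>1$. Put $\varepsilon=\mu/(1+\Psi)$. Then $\varepsilon\le1$ and $\delta\le\varepsilon/16$. On $\Omega$,
\[
|r(\lambda)|^2=1-\frac{4a}{|1+\lambda|^2},\qquad|r(\lambda)|^{-2}=1+\frac{4a}{|1-\lambda|^2},\qquad
\frac{4a}{|1\pm\lambda|^2}\ge\frac{2\max\{a,0\}}{1+\Psi}-5\delta .
\]
The inequality uses $|1\pm\lambda|^2\le2(1+\Psi)$ if $a\ge0$, and $|1\pm\lambda|\ge15/16$ if $a<0$. So every quotient in \eqref{sigmahat} with finite denominator has the form $(1-u)/(1+v)$, where $u\ge-1$ and $u+v\ge2\varepsilon-10\delta\ge\varepsilon$. Hence
\[
1-\frac{1-u}{1+v}=\frac{u+v}{1+v}\ge\frac{u+v}{2+u+v}\ge\frac\varepsilon3 .
\]
Theorem \ref{main}(i) gives $1-\rho\ge\varepsilon/6\ge g''/6$.
\end{proof}

\section{Sharpness results}
Fix parameters satisfying \eqref{normal}. Let $\rho^{\rm w}_\gamma$ be the \emph{worst-case convergence factor}: the supremum of $\rho(\Mc_\gamma)$ over all Toeplitz matrices $A$ and $B$, of any orders, that satisfy \eqref{class} and for which the iteration is defined.

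We bound $\rho^{\rm w}_\gamma$ from below with two families of examples. In both, $B=0$ has arbitrary order, so that $\Ct=I_m\otimes C_A$ and $\St=I_m\otimes S_A$. Moving $\frac\mu2I$ from $A$ to $B$ would make both coefficients positive definite without changing $\Ct$ and $\St$. Throughout, $\lambda_j=a_j+\ii b_j$ and $r_j=r(\lambda_j)$ for $j=0,1$. We shall use the identity
\begin{equation}\label{scalar}
1-|r_0r_1|^2=\frac{4\gamma\big(a_0(\gamma^2+|\lambda_1|^2)+a_1(\gamma^2+|\lambda_0|^2)\big)}{|\gamma+\lambda_0|^2\,|\gamma+\lambda_1|^2}.
\end{equation}

\begin{example}\label{ex1}
Let $\lambda_0,\lambda_1\in\Omega$ satisfy $a_0\le a_1$, $a_0+a_1\ge\mu$ and $\lambda_0\ne-\gamma$. Then
\[
\rho^{\rm w}_\gamma\ge|r_0r_1| .
\]
Indeed, put $\lambda_0^{(n)}=(n\lambda_0+\lambda_1)/(n+1)$ and $\lambda_1^{(n)}=(\lambda_0+n\lambda_1)/(n+1)$. Let $C_A$ be a circulant with eigenvalues $\lambda_0^{(n)},\lambda_1,\dots,\lambda_1$, and let $S_A=\lambda_1^{(n)}I_n$. The traces agree, so this is the CSCS splitting of $A=C_A+S_A$. The eigenvalues of the factors lie in $\Omega$, and $\Hp(A)\succeq(a_0+a_1)I$. The iteration matrix has the eigenvalue $r(\lambda_0^{(n)})r(\lambda_1^{(n)})$, which tends to $r_0r_1$.
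\end{example}

In particular, take $\lambda_0=-d$ and $\lambda_1=\Theta$, where $0<d\le\delta$ and $d\ne\gamma$. The numerator in \eqref{scalar} is $4\gamma(\Theta-d)(\gamma^2-d\Theta)$. Choosing $d$ equal or close to $\delta$, we obtain
\begin{equation}\label{diverge}
\rho^{\rm w}_\gamma\ge1\ \text{ if }\gamma^2=\delta\Theta,\qquad\rho^{\rm w}_\gamma>1\ \text{ if }\gamma^2<\delta\Theta .
\end{equation}

The factors in the second family do not commute, and both are indefinite when $a_0<0$. This family accounts for the second term of $\Psi_\gamma$.

\begin{example}\label{ex2}
Let $\lambda_0,\lambda_1\in\Omega$ satisfy $a_0=\theta<a_1=\Theta$ and $\lambda_0\ne-\gamma$. Suppose that
\[
p:=\frac{\mu/2-\theta}{\Theta-\theta}\le\frac1{100}.
\]
Then $\rho^{\rm w}_\gamma\ge|\zeta|^2$ for both roots of
\begin{equation}\label{quad}
\zeta^2-(1-2p)(r_0-r_1)\zeta-r_0r_1=0 .
\end{equation}
Indeed, take $P$ and $Q$ from Lemma \ref{angles} and put
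\[
C_A=\lambda_1I+(\lambda_0-\lambda_1)P,\qquad S_A=\lambda_1I+(\lambda_0-\lambda_1)Q .
\]
The traces agree because the ranks do. Since $\|P+Q\|\le1+\|PQ\|\le2-2p$, we have
\[
\Hp(A)=2\Theta I-(\Theta-\theta)(P+Q)\succeq\mu I .
\]
As in the classical theory of two subspaces \cite{Hal}, choose unit vectors $\bu$ and $\bv$ in the ranges of $P$ and $Q$ with $\bu^*\bv=\|PQ\|$. Then $P\bv=\|PQ\|\bu$ and $Q\bu=\|PQ\|\bv$, so $\bu$ and $\bv$ span a plane invariant under both factors. Let $J_0$ be the reflection of this plane that exchanges $\bu$ and $\bv$. On the plane, $S_A=J_0C_AJ_0$, and hence $r(C_A)r(S_A)=(r(C_A)J_0)^2$. There $r(C_A)=r_1I+(r_0-r_1)\bu\bu^*$, so $r(C_A)J_0$ has trace $\|PQ\|(r_0-r_1)$ and determinant $-r_0r_1$. Now let $\|PQ\|\to1-2p$.
\end{example}

The first family settles the Hermitian case.

\begin{theorem}\label{hermsharp}
Let $\eta=0$. Then $\rho^{\rm w}_\gamma<1$ if and only if $\gamma^2>\delta\Theta$, and in that case $\rho^{\rm w}_\gamma$ equals the maximum in \eqref{hermbound}. The minimum of $\rho^{\rm w}_\gamma$ over $\gamma>0$ is attained at
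\[
\gamma^\star=\sqrt{\frac{W+\sqrt{W^2-\mu^2\theta\Theta}}2},\qquad W=\mu(\theta+\Theta)-\frac{\mu^2}4-\theta\Theta,
\]
and it equals $\big((2\gamma^\star-\mu)/(2\gamma^\star+\mu)\big)^2$.
\end{theorem}

\begin{proof}
Put $\nu=\mu/2$. The first assertions follow from Theorem \ref{herm}, from \eqref{diverge}, and from Example \ref{ex1} with $(\lambda_0,\lambda_1)=(\nu,\nu)$, $(\Theta,\Theta)$ and $(\theta,\Theta)$.

For $\gamma^2>\delta\Theta$, the three terms in \eqref{hermbound} are $(w_j-1)/(w_j+1)$, where
\[
w_1=\frac{\gamma^2+\nu^2}{2\gamma\nu},\qquad w_2=\frac{\gamma^2+\Theta^2}{2\gamma\Theta},\qquad w_3=\frac{\gamma(\theta+\Theta)}{\gamma^2+\theta\Theta}.
\]
The number $(\gamma^\star)^2$ is the larger root of $q(y)=(y+\nu^2)(y+\theta\Theta)-2\nu(\theta+\Theta)y$. We have $q(\nu\Theta)=\nu\Theta(\Theta-\nu)(\theta-\nu)\le0$, and $q(\delta\Theta)<0$ if $\theta<0$. So this root is real, at least $\nu\Theta$, and larger than $\delta\Theta$. Consequently $w_3=w_1\ge w_2$ at $\gamma^\star$.

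For $\gamma\ge\gamma^\star$, $w_1$ is increasing. For $|\theta|\Theta<\gamma^2\le(\gamma^\star)^2$, $w_3$ is decreasing. Finally, if $\theta>0$, then $w_2$ is decreasing for $\gamma^2\le\theta\Theta$ and equals $w_3$ at $\gamma^2=\theta\Theta$. Hence $\max_jw_j$ is smallest at $\gamma^\star$.
\end{proof}

For $\mu=2\theta$ we recover the shift $\sqrt{\theta\Theta}$ used in \cite{LZFZ}. For $\theta=\eta=0$ that formula degenerates to $0$, whereas the optimal shift is $\sqrt{\mu\Theta-\mu^2/4}$.

\begin{example}
Let $B=0$ and
\[
A=\begin{pmatrix}2&1.2(1-\ii)\\1.2(1+\ii)&2\end{pmatrix}.
\]
Then $\mu=2-1.2\sqrt2>0$, while both $C_A$ and $S_A$ have the eigenvalues $-0.2$ and $2.2$. Thus $\sigma_\gamma>1$ whenever it is defined. Corollary \ref{range} gives convergence for $\gamma^2>0.44$. No other shift works, since $\det\big(r(C_A)r(S_A)\big)=\big(r(-0.2)r(2.2)\big)^2\ge1$ for $\gamma^2\le0.44$ by \eqref{scalar}.
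\end{example}

The two families together give the converse of Corollary \ref{order}.

\begin{theorem}\label{gensharp}
There is an absolute constant $c_1$ such that the following hold for all parameters satisfying \eqref{normal} and all $\gamma>0$.
\begin{enumerate}
\item[\rm(i)] If $\Gamma_\gamma>202$, then $\rho^{\rm w}_\gamma>1$.
\item[\rm(ii)] $\rho^{\rm w}_\gamma\ge1-c_1g_\gamma$.
\end{enumerate}
In particular, $g_\gamma/65\le1-\rho^{\rm w}_\gamma\le c_1g_\gamma$ whenever $\Gamma_\gamma\le1/32$.
\end{theorem}

\begin{proof}
Take $\gamma=1$, write $\rho^{\rm w}=\rho^{\rm w}_1$ and put $b=\min\{1,\eta\}$, so that $\Psi:=\Psi_1=\eta^2+b^2\Theta^2$. If $\delta\Theta>1$, both claims follow from \eqref{diverge}. We therefore assume $\delta\Theta\le1$, which implies $\delta<1$.

\smallskip
(i) If $\delta\eta^2>\mu$, use Example \ref{ex1} with $\lambda_0=-\delta$ and $\lambda_1=\delta+\mu+\ii\eta$. The numerator in \eqref{scalar} is $4\big(\mu-\delta\mu(\delta+\mu)-\delta\eta^2\big)<0$, so $\rho^{\rm w}>1$.

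If $\delta\eta^2\le\mu$, then $\Gamma_1>202$ gives $\delta b^2\Theta^2>200\mu\ge200\delta b^2$. Hence
\[
b>0,\qquad\Theta^2>200,\qquad\mu<\Theta/200,\qquad\delta<\Theta/200 .
\]
So Example \ref{ex2} applies with $\lambda_0=-\delta+\ii b$ and $\lambda_1=\Theta+\ii b$, and $1-2p=(\Theta-\delta-\mu)/(\Theta+\delta)$. Let $\Sigma$ and $\Pi$ be the sum and the product of the roots $\zeta_1,\zeta_2$ of \eqref{quad}. If both roots lay in the closed unit disc, we would have the Schur--Cohn inequality
\[
|\Sigma-\Pi\overline\Sigma|=\big|\zeta_1(1-|\zeta_2|^2)+\zeta_2(1-|\zeta_1|^2)\big|\le(|\zeta_1|+|\zeta_2|)(1-|\Pi|)\le1-|\Pi|^2 .
\]
Here $\Sigma-\Pi\overline\Sigma=(1-2p)\big(r_0(1-|r_1|^2)-r_1(1-|r_0|^2)\big)$. Multiplying the inequality by $\frac14|1+\lambda_0|^2|1+\lambda_1|^2$ and using \eqref{scalar}, we get
\[
(\Theta-\delta-\mu)\,\big|1-\delta\Theta-b^2-2\ii b\big|\le(\Theta-\delta)E,\qquad E:=1-\delta\Theta+b^2\in(0,2].
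\]
The square of the modulus on the left is $E^2+4b^2\delta\Theta\ge E^2(1+b^2\delta\Theta)$. With $y=\mu/(\Theta-\delta)$, it follows that $(1-y)^2(1+b^2\delta\Theta)\le1$. This is impossible, because $0<y<1/199$ and $b^2\delta\Theta>200\mu/\Theta>3y$. So $\rho^{\rm w}>1$.

\smallskip
(ii) Example \ref{ex1} with $\lambda_0=\lambda_1=\Theta$ and with $\lambda_0=\lambda_1=\mu/2+\ii\eta$ gives
\begin{equation}\label{easy}
1-\rho^{\rm w}\le\frac4\Theta,\qquad1-\rho^{\rm w}\le\frac{2\mu}{1+\eta^2}.
\end{equation}
It remains to bound $1-\rho^{\rm w}$ by a constant multiple of $\theta_+/(1+\eta^2)+\mu/(1+\Psi)$. If $b^2\Theta^2\le10^4(1+\eta^2)$, the second inequality in \eqref{easy} does this. So assume
\[
b^2\Theta^2>10^4(1+\eta^2),\qquad\text{whence}\quad1+\Psi\le2b^2\Theta^2,\quad\Theta>100,\quad0<\eta<\Theta/100 .
\]
If $\mu\ge\Theta/100$, then $\mu/(1+\Psi)\ge1/(200\Theta)$ and the first inequality in \eqref{easy} suffices. So assume also $\mu<\Theta/100$. Then $|\theta|\le\Theta/200$ and $p\le(\mu/2+\delta)/\Theta<1/100$. We apply Example \ref{ex2} with $\lambda_0=\theta+\ii\eta$ and $\lambda_1=\Theta$. Note that $|\lambda_0|\le\Theta$.

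Let $D=\diag(\lambda_0,\Theta)$, $\be=(\sqrt{1-p},\sqrt p\,)^T$ and $J=2\be\be^T-I$. The characteristic equation of $Jr(D)$ is \eqref{quad}. Consider the quadratic equation in $t$
\begin{equation}\label{tquad}
(1-p)(\lambda_0-t)(1-t\Theta)+p(\Theta-t)(1-t\lambda_0)=0 .
\end{equation}
The sum of its roots is $(1+\lambda_0\Theta)/((1-p)\Theta+p\lambda_0)$, which has modulus at least $\eta$. So one root $t$ satisfies $|1/t|\le2/b\le\Theta/50$. Let $\bu=(u_1,u_2)^T$ be a unit vector proportional to
\[
\big(\sqrt{1-p}\,(1-t\Theta),\ \sqrt p\,(1-t\lambda_0)\big)^T\ne0 .
\]
Then $(I-tD)\bu$ is a multiple of $\be$, and by \eqref{tquad} the vector $(D-tI)\bu$ is orthogonal to $\be$. Applying $J$ to the difference of these two vectors gives their sum, that is,
\[
(1+t)J(I-D)\bu=(1-t)(I+D)\bu .
\]
As $I+D$ is invertible, $t\ne-1$, and $(I+D)\bu$ is an eigenvector of $Jr(D)$. With $\bar a=\theta+|u_2|^2(\Theta-\theta)$, its eigenvalue $\zeta$ satisfies
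\begin{equation}\label{loss}
1-|\zeta|^2=1-\frac{\|(I-D)\bu\|^2}{\|(I+D)\bu\|^2}=\frac{4\bar a}{1+2\bar a+\|D\bu\|^2}\le\frac{4\max\{\bar a,0\}}{N_0},\qquad N_0:=1+|\lambda_0|^2 .
\end{equation}
Since $|1/t-\lambda_0|^2\le(2+|\lambda_0|)^2/b^2\le5N_0/b^2$ and $|1/t-\Theta|\ge0.98\,\Theta$, we have
\[
|u_2|^2\le\frac{p\,|1/t-\lambda_0|^2}{(1-p)|1/t-\Theta|^2}\le\frac{6pN_0}{b^2\Theta^2},\qquad\text{so}\qquad
\bar a\le\theta+\Big(\frac\mu2-\theta\Big)\frac{6N_0}{b^2\Theta^2}.
\]
If $\theta<0$, then $6N_0\le6(2+\eta^2)<b^2\Theta^2$. For either sign of $\theta$ we thus have $\bar a\le\theta_++3\mu N_0/(b^2\Theta^2)$. Now \eqref{loss} gives
\[
1-\rho^{\rm w}\le\frac{4\theta_+}{1+\eta^2}+\frac{24\mu}{1+\Psi}.\qedhere
\]
\end{proof}

We can now choose the shift when $\theta\le0$. This is the case in which the estimate $\max_\Omega|r|^2$ minimized in \cite{LZFZ} is at least $1$ for every $\gamma$.

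\begin{theorem}\label{shift}
Let $\theta\le0$ and put
\[
K=1+\frac\delta\mu,\qquad\gamma_0=\sqrt{K(\mu\Theta+\eta^2)+\min\big\{K\Theta^2,\ \sqrt K\,\Theta\eta\big\}} .
\]
For $\gamma=6\gamma_0$ we have $\rho^{\rm w}_\gamma\le1-\mu/(401\gamma_0)$. For every $\gamma>0$ we have $\rho^{\rm w}_\gamma\ge1-c_2\,\mu/\gamma_0$, where $c_2$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $\Lambda=\mu\Theta/\gamma^2+\Psi_\gamma$. Since $\theta_+=0$,
\[
\Lambda+\Gamma_\gamma=K\Lambda,\qquad\frac\mu{\gamma(1+\Lambda)}\le g_\gamma\le\frac{2\mu}{\gamma(1+\Lambda)} .
\]
With $u=K(\mu\Theta+\eta^2)/\gamma^2$, $v=K\Theta^2/\gamma^2$ and $w=\sqrt K\,\Theta\eta/\gamma^2$, we have
\[
K\Lambda=u+\min\{v,w^2\},\qquad\gamma_0^2/\gamma^2=u+\min\{v,w\}.
\]
If $\gamma=6\gamma_0$, then $\min\{v,w\}\le1$, so $\min\{v,w^2\}\le\min\{v,w\}$ and $\Lambda+\Gamma_\gamma\le1/36$. Corollary \ref{order} gives the first claim.

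For the second claim we may assume $\Gamma_\gamma\le202$, by Theorem \ref{gensharp}(i). Since $w\le1+w^2$,
\[
\gamma_0^2/\gamma^2\le1+K\Lambda\le203(1+\Lambda)^2 .
\]
Thus $g_\gamma\le2\sqrt{203}\,\mu/\gamma_0$, and Theorem \ref{gensharp}(ii) applies.
\end{proof}

Finally, Lemma \ref{loglemma} removes all reference to the splitting factors.

\begin{corollary}\label{kappa}
Let $A$ and $B$ be any Toeplitz matrices with $\mu=\lambda_{\min}(\Hp(A))+\lambda_{\min}(\Hp(B))>0$, and put
\[
R=\big(2+\tfrac12\ln\max\{m,n\}\big)\big(\|A\|+\|B\|\big).
\]
There is an explicit shift, depending only on $\mu$ and $R$, for which $\rho(\Mc_\gamma)\le1-10^{-3}(\mu/R)^{3/2}$. The exponent $3/2$ cannot be lowered, even if the shift is optimized for each individual equation.
\end{corollary}

\begin{proof}
By Lemma \ref{loglemma}, \eqref{class}--\eqref{normal} hold with $\theta=-R$, $\Theta=R+\mu$ and $\eta=R$. Since $\mu\le R/2$, we have $\gamma_0^2\le K(\mu\Theta+\eta^2+\Theta^2)\le6R^3/\mu$. Theorem \ref{shift} gives the bound with $\gamma=6\gamma_0$.

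For the last claim, let $0<\mu\le1/5$, $B=0$ and $S_A=(1+\ii)I_2$. Let $C_A$ be a circulant with eigenvalues $\mu-1$ and $3-\mu+2\ii$. The traces agree, $\lambda_{\min}(\Hp(A))=\mu$ and $\|A\|\le5$. The iteration matrix has the eigenvalue $r_0r_1$ with $\lambda_0=\mu-1$ and $\lambda_1=1+\ii$. The numerator in \eqref{scalar} is $4\gamma(\mu\gamma^2-1+\mu^2)$, so convergence requires $\gamma^2>(1-\mu^2)/\mu>4$. For such $\gamma$ the denominator is at least $\gamma^4/4$, and hence $1-\rho(\Mc_\gamma)\le16\mu/\gamma\le17\mu^{3/2}$.
\end{proof}

\section{Conclusions}
The CSCS iteration does not need definite splitting factors. It solves every positive definite Toeplitz Sylvester equation once the shift exceeds an explicit threshold, and the threshold vanishes when the factors are semi-definite. The lower bound $\mu$ for the Hermitian part of the equation also sharpens the estimates of \cite{LZFZ} where those apply. In terms of $\mu$ and the rectangle $\Omega$, we have found the worst-case behavior exactly for Hermitian equations and up to absolute constants for all others. We have not optimized these constants, and the exact worst-case factor for $\eta>0$ remains open. The recommended shifts are worst-case choices, and a particular equation may admit a better one.

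\end{document}
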